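# On the Optimality of Greedy Data Collection for Crowdsourced Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A crowdsourcing system must decide which tasks to show to each worker. The two standard adaptive rules, uncertainty sampling and information gain maximisation, coincide when the accuracy of the workers is known. When it must be inferred, the tasks become correlated, and the efficiency of the two rules has remained undetermined. In this paper we study them in the one-coin Dawid-Skene model, with exact Bayesian inference and one batch of tasks per worker. We prove that information gain maximisation attains the best error exponent available to any policy. This holds for every batch size, for every non-degenerate crowd that beats random guessing on average, and however the number of tasks grows with the budget. Uncertainty sampling attains the same exponent under an explicit condition, which covers all crowds without malicious workers. Without that condition, it can be worse than non-adaptive uniform allocation by an arbitrarily large factor. Our main tool is a bound on the posterior error of a task in terms of a minimum cut in the adaptively built assignment.

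## 1 Introduction

Labels bought from a crowd are unreliable, so each task is usually given to several workers. With $R$ labels per task on average, the probability of an error decays like $\exp(-cR)$ [Karger *et al.*, 2014]. The cost of a given accuracy is thus inversely proportional to the exponent $c$. Much is known about the aggregation of labels on a fixed assignment. Gao *et al.* [2016] find the exact exponent when the workers' accuracies can be estimated consistently, and Ok *et al.* [2016] prove that belief propagation is optimal on random regular assignments of large enough degree.

The exponent also depends on how the labels are collected. The usual baseline is uniform allocation (`UNI`). Its main adaptive competitors are uncertainty sampling (`US`) [Lewis and Gale, 1994; Welinder and Perona, 2010] and information gain maximisation (`IG`) [MacKay, 1992; Simpson and Roberts, 2014]. Manino *et al.* [2018] compare the three by representing the log-odds of each task as a random walk. For workers of known accuracy, they prove that `US` and `IG` make the same decisions, and they compute the common exponent.

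For workers of unknown accuracy the picture is incomplete. Manino *et al.* [2018] note that the equivalence no longer applies, and the exponent they guarantee for both policies is that of unweighted voting. For Beta-distributed crowds, Manino *et al.* [2019] obtain a much larger exponent, called $D_1$ below, for `US` with a streaming variational aggregator. Their analysis assumes that the predictions have already converged to the ground truth. The optimality results of Karger *et al.* [2014] and Khetan and Oh [2016] concern other policies and hold up to constant factors.

The general theory of experimental design does not settle the matter either. Its asymptotically optimal policies are built for the purpose [Chernoff, 1959; Naghshvar and Javidi, 2013]. Greedy information gain has approximation guarantees for the information it gathers [Chen *et al.*, 2015], but on some problems its cost is far from optimal [Chen *et al.*, 2017].

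In this paper we analyse `US` and `IG` on the exact posterior, with no assumption on its convergence or on the shape of the assignment. First, we replace the random walk of a single task by a minimum cut over sets of tasks. Second, we prove that `IG` attains the exponent $D_1$, which no policy can exceed. Third, we prove that `US` does so too under an explicit condition on the crowd. Finally, we show that without this condition `US` can lose to `UNI` by an unbounded factor. Kirsch *et al.* [2019] observed empirically that ranking items one by one produces redundant batches, and that joint information gain avoids them. Our results show that in crowdsourcing this effect can change the exponent itself.

Section 2 defines the model and the policies, Section 3 states the results, and Section 4 lists open questions. The proofs are in Appendix A.

## 2 Preliminaries

We use the one-coin Dawid-Skene model [Dawid and Skene, 1979]. There are $M$ tasks, whose classes $y_i\in\{\pm1\}$ are independent and uniform. Workers $t=1,\dots,T$ arrive one at a time, with hidden accuracies $p_t$ drawn independently from a known distribution $f_p$. As in [Karger *et al.*, 2014], worker $t$ receives a batch $S_t$ of distinct tasks, labels them all, and does not return. We call this a *session*. Every batch has size $Q$, so the budget per task is $R=QT/M$. Given $p_t$, the labels $x_{it}$ are correct independently with probability $p_t$.

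Both $Q$ and $f_p$ are fixed. Except in Theorem 5, we assume that

$$\mu=\mathbb E\{2p-1\}>0,\qquad \mathbb P(0<p<1)>0. \tag{1}$$

The vector $e_t=(x_{it}y_i)_{i\in S_t}$ records which labels of session $t$ are correct. Under any policy these vectors are independent, with the common law

$$P(e)=\mathbb E\{p^{j}(1-p)^{Q-j}\}>0,$$

where $j$ is the number of entries of $e$ equal to $+1$.

### 2.1 Label Aggregation

After $t$ sessions, the posterior probability of a vector of classes $\mathbf y'$ is

$$\pi_t(\mathbf y')\propto\prod_{s\le t}P\big((x_{is}y'_i)_{i\in S_s}\big).$$

The optimal prediction $\hat y_i$ is the more likely class of task $i$. We write $\varepsilon_i(t)\le 1/2$ for the posterior probability that it is wrong. The final error is then $\mathbb P(\hat y_i\ne y_i)=\mathbb E\{\varepsilon_i(T)\}$.

### 2.2 Label Collection Policies

A policy chooses $S_{t+1}$, possibly at random, from the outcome of the first $t$ sessions. Ties are broken arbitrarily unless we say otherwise.

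**Uniform Allocation (`UNI`).** The batches are fixed in advance and spread the labels evenly over the tasks.

**Uncertainty Sampling (`US`).** The batch consists of the $Q$ tasks with the largest $\varepsilon_i(t)$.

**Information Gain Maximisation (`IG`).** The batch maximises the expected Kullback-Leibler divergence $\mathrm{KL}(\pi_{t+1}\|\pi_t)$. This is the mutual information between $\mathbf y$ and the next $Q$ labels.

Manino *et al.* [2018] choose one task at a time. With known accuracies, a label on one task does not affect the others, so $Q$ such choices of distinct tasks give exactly the batch rules above.

## 3 Data Collection under Exact Inference

### 3.1 Modelling as a Minimum Cut

Let $P_E$ be the law of $e\sim P$ after the coordinates in $E$ are flipped, and define

$$D_k=\mathrm{KL}(P\|P_E)=\mathrm{KL}(P_E\|P),\qquad |E|=k.$$

This is the mean evidence that a session provides against a hypothesis that is wrong on $k$ of its tasks. In particular,

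$$D_1=\mathbb E\Big\{(2\hat p-1)\log\frac{\hat p}{1-\hat p}\Big\},\qquad \hat p=\mathbb E\{p\mid Q-1\text{ of the entries of }e\}. \tag{2}$$

With known accuracies the evidence would be proportional to $k$. With unknown ones it need not even increase, because a hypothesis that is wrong on the whole batch can explain a good worker as a malicious one.

**Lemma 1.** *We have $D_0=0$ and $D_k>0$ for $k\ge1$, and $D_k$ is concave in $k$. If $p\ge1/2$ almost surely, then $D_k$ is non-decreasing. If $f_p=\mathrm{Beta}(\beta+1,\beta)$, then $D_Q=D_1$.*

For a set of tasks $A$, let $\mathbf y^A$ be the ground truth with the classes in $A$ flipped, and put

$$\Lambda_t(A)=\log\frac{\pi_t(\mathbf y)}{\pi_t(\mathbf y^A)},\qquad F_t(A)=\sum_{s\le t}D_{|A\cap S_s|},\qquad \varphi_i(t)=\min_{A\ni i}F_t(A). \tag{3}$$

Each set has its own walk $\Lambda_t(A)$, with accumulated drift $F_t(A)$. By Lemma 1, $F_t$ is submodular, like the cut function of a hypergraph. Its minimum $\varphi_i$ is the cost of the cheapest way to be wrong about task $i$. The core of our analysis is a bound on $\varepsilon_i$ of roughly $\exp(-\varphi_i)$, made precise in Lemma 5.

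### 3.2 Performance of an Arbitrary Policy

A standard change of measure gives the benchmark.

**Theorem 1.** *For every policy and every aggregator,*

$$\frac1M\sum_i\mathbb P(\hat y_i\ne y_i)\ge\frac14\exp(-D_1R).$$

### 3.3 Performance of the US Policy

By concavity, each label on task $i$ raises $\varphi_i$ by at least $\min\{D_1,D_Q\}$. The `US` policy realises this rate.

**Theorem 2.** *For every $\zeta>0$ there is $R_0=R_0(f_p,Q,\zeta)$ such that, whenever $M\ge R_0$ and $R\ge R_0$, the US policy satisfies*

$$\mathbb P(\hat y_i\ne y_i)\le\exp\big(-(1-\zeta)\min\{D_1,D_Q\}R\big)\quad\text{for every task } i.$$

Hence `US` has the optimal exponent whenever $D_Q\ge D_1$. By Lemma 1, this covers every crowd with $p\ge1/2$. It also covers the crowd $\mathrm{Beta}(4,3)$ simulated by Manino *et al.* [2018], which lies exactly on the boundary. With their value $Q=10$, the exponent is $D_1\approx0.193$, whereas their Theorem 7 guarantees $0.041$.

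### 3.4 Performance of the IG Policy

Our main result is that `IG` needs no such condition.

**Theorem 3.** *For every $\zeta>0$ there is $R_0=R_0(f_p,Q,\zeta)$ such that, whenever $M\ge R_0$ and $R\ge R_0$, the IG policy satisfies*

$$\mathbb P(\hat y_i\ne y_i)\le\exp\big(-(1-\zeta)D_1R\big)\quad\text{for every task } i.$$

Together with Theorem 1, this shows that the average error of `IG` is $\exp(-(D_1+o(1))R)$ as $M$ and $R$ grow at any relative speed. Planning beyond the next worker cannot improve the exponent.

The proof has two main ideas. The first handles an assignment that is arbitrarily large and depends on the labels. We rule out long chains of errors by using only the labels that tasks receive *after* the policy has linked them. The second concerns the cheapest cut around a task. We show that its members are wrong together under the posterior. If a batch held $k$ of them with $D_k<D_1$, swapping one out would increase the information gain. The proof uses only this stability under single swaps, so Theorem 3 also holds for locally optimal batches.

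### 3.5 Policy Comparison

The `US` policy has no such protection. Tasks that are wrong together have nearly equal uncertainty, so they are selected together, which strengthens their correlation. The next result shows that the term $D_Q$ in Theorem 2 is necessary.

**Theorem 4.** *Let $Q=2$ and $f_p=\mathrm{Beta}(b^2+1/b,\,b^2)$, so that $D_1\sim b^{-4}/2$ and $D_2\sim b^{-6}$ as $b\to\infty$. Let US break ties uniformly at random, and let UNI cycle through all pairs of tasks. Fix $\zeta>0$, a large enough $b$, and any even $M\ge3b^2$. Then for all large $R$ and every task $i$,*

$$\mathbb P_{US}(\hat y_i\ne y_i)\ge e^{-(1+\zeta)D_2R},\qquad \mathbb P_{UNI}(\hat y_i\ne y_i)\le e^{-(1-\zeta)D_1R/4}.$$

The exponent of `US` is thus smaller than that of `UNI` by a factor of at least about $b^2/8$. The factor 4 in favour of adaptive policies in [Manino *et al.*, 2018, Theorem 10] compares upper bounds, and does not carry over to the true exponents.

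Theorem 4 lets $R$ grow with $M$ fixed, and rests on an event of small but constant probability. The `US` policy can also fail on a typical run when $M$ grows with $R$ fixed. Here every worker is either always right or always wrong.

**Theorem 5.** *Let $Q=2$ and $p\in\{0,1\}$ with $\mathbb P(p=1)=(1+\mu)/2$. Let UNI go through the edges of a cycle on the tasks. For every integer $R\ge2$ and every $\zeta>0$ there is $\mu>0$ with the following property. As $M\to\infty$ through even values, the errors of UNI and IG tend to $0$, while the error of US is eventually at least $1/2-\zeta$.*

## 4 Conclusions

The equivalence of `US` and `IG` hides a large difference, which appears once the workers' accuracies must be inferred. The `IG` policy always attains the optimal exponent. The `US` policy does so when $D_Q\ge D_1$, but can otherwise be far worse than not adapting at all.

Three questions remain open. We do not know the exact exponent of `US` for every crowd with $D_Q<D_1$, particularly when $M$ grows first. We do not cover policies that revise a batch while the worker is labelling it. Finally, our results are statistical. The exact posterior is expensive to compute, and it would be useful to know which approximations preserve Theorem 3.

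## A Proofs

We write $D=D_1$, $d=\min\{D_1,D_Q\}$ and $w=\log(\max P/\min P)$. Task $i$ has $N_i(t)$ labels after $t$ sessions, and $\mathrm{vol}_t(A)=\sum_{i\in A}N_i(t)$. The history $\mathcal H_t$ consists of the labels of the first $t$ sessions and the batches $S_1,\dots,S_{t+1}$. Given $\mathbf y$ and $\mathcal H_t$, the vector $e_{t+1}$ has law $P$.

We often use the standard bound on the Bhattacharyya coefficient in terms of total variation:

$$\mathrm{BC}(\nu,\nu')=\sum_x\sqrt{\nu(x)\nu'(x)}\le\sqrt{1-\mathrm{TV}(\nu,\nu')^2}.$$

### Proof of Lemma 1

Flipping a coordinate changes its mean from $\mu$ to $-\mu$, so $D_k>0$ for $k\ge1$. Let $L_j=\mathbb E\{p^j(1-p)^{Q-j}\}$. By Cauchy-Schwarz, $\omega_j=\log(L_{j+1}/L_j)$ is non-decreasing in $j$. For $0\le k<Q$, flip the first $k$ coordinates of $e\sim P$, and let $j(k)$ count the entries $+1$ among the first $Q-1$ coordinates of the result. Flipping the last coordinate as well gives

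$$D_{k+1}-D_k=\mathbb E\{(2p-1)\,\omega_{j(k)}\}.$$

Given $p$, raising $k$ replaces a Bernoulli$(p)$ term of $j(k)$ by a Bernoulli$(1-p)$ term. This cannot raise the mean of $\omega_{j(k)}$ if $p>1/2$, and cannot lower it if $p<1/2$. So the increments are non-increasing. If $p\ge1/2$ almost surely, then $\omega_j\ge0$ and the increments are non-negative.

For $\mathrm{Beta}(\beta+1,\beta)$ we have $P(e)=2P'(+1,e)$, where $P'$ is the law of $Q+1$ coordinates under $\mathrm{Beta}(\beta,\beta)$. The law $P'$ is exchangeable and invariant under a global change of sign. In particular $P'(+1,-e)=P'(-1,e)$. Thus $D_Q$ and $D_1$ both equal the divergence between $P'$ and $P'$ with one coordinate flipped. □

### Proof of Theorem 1

By the chain rule, the divergence between the laws of the data under $\mathbf y$ and $\mathbf y^{\{i\}}$ is $D\,\mathbb E\{N_i(T)\mid\mathbf y\}$. The inequality of Bretagnolle and Huber [1979] states that the two error probabilities of any test between $\nu$ and $\nu'$ sum to at least $\frac12\exp(-\mathrm{KL}(\nu\|\nu'))$. Apply it to the test $\hat y_i$, average over $\mathbf y$ and $i$, and use Jensen's inequality with $\sum_iN_i(T)=RM$. □

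### Proof of Theorems 2 and 3

Let $c=d$ for `US` and $c=D$ for `IG`. Assume $\zeta<1$ and put $z=(1-\zeta/2)cR$. We take $M$ and $R$ large compared with all the constants introduced below. An event is *likely* if it fails with probability $O(e^{-DR})$. The constants hidden in $O(\eta)$, $O(\xi)$ and $O(\delta)$ depend only on $f_p$ and $Q$.

#### Step 1: Properties of the policies

Consider a session with batch $S$, and let $\pi$, $\varepsilon_k$ and $\hat y_k$ refer to the moment before it. For a small constant $\eta$, call the session *calm* if $\varepsilon_k\le\eta$ for all $k\in S$. Say that it *informs* task $l$ if, for some $k\in S$,

$$\big|\pi(y'_k=1\mid y'_l=1)-\pi(y'_k=1\mid y'_l=-1)\big|\ge\eta.$$

A session informs all its own tasks. Let $\hat Z=\{k:y'_k\ne\hat y_k\}$, where $\mathbf y'\sim\pi$.

**Lemma 2.** *There are $\eta>0$ and $C_0\ge1$, depending only on $f_p$ and $Q$, such that:*

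*(a) Under both policies, $\max_{k\in S}\varepsilon_k\ge\varepsilon_l/C_0$ for every task $l$.*

*(b) Under both policies, if the session is calm and does not inform $l$, then $\varepsilon_i\ge\varepsilon_l/C_0$ for every $i\in S$.*

*(c) Under IG, suppose the session is calm and fails to inform some task. If $i\in S$, $j\ge1$ and $D_j<D$, then $\pi(|\hat Z\cap S|\ge j\mid i\in\hat Z)\le1-\eta$.*

*Proof.* The claims for `US` are immediate, so consider `IG`. After multiplication by the predictions, the new labels have law $\nu=\mathbb E_\pi\{P_{\hat Z\cap S}\}$. The gain is $H(\nu)-H(P)$, where $H$ is entropy. On the convex hull of the laws $P_E$, the function $H$ has bounded first and second derivatives. So the gain of $S$ is $O(\max_{k\in S}\varepsilon_k)$.

A batch containing $l$ gains at least the information that its label on $l$ carries about $y_l$. This is concave in $\varepsilon_l$, zero at $0$ and positive at $1/2$, hence at least a constant times $\varepsilon_l$. This proves (a).

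Now let the session be calm and fix $i\in S$. Put $E=\hat Z\cap S\setminus\{i\}$ and $\nu^\circ=\mathbb E_\pi\{P_E\}=P+O(\eta)$. Placing a task $l\notin S\setminus\{i\}$ in the position of $i$ gives the law $\nu^\circ+\varepsilon_lv_l$, where

$$v_l=\mathbb E_\pi\{P_{E\cup\{i\}}-P_E\mid l\in\hat Z\}.$$

Let $\Gamma(l)=H(\nu^\circ+\varepsilon_lv_l)-H(\nu^\circ)$. The choice of $S$ gives $\Gamma(i)\ge\Gamma(l)$. Since $-\sum_eP_E(e)\log P(e)=H(P)+D_{|E|}$, expanding around $P$ yields

$$\Gamma(i)=\varepsilon_i\Big(\mathbb E_\pi\big\{D_{|\hat Z\cap S|}-D_{|\hat Z\cap S|-1}\mid i\in\hat Z\big\}+O(\eta)\Big). \tag{4}$$

If $l$ is not informed, then $\pi(k\in\hat Z\mid l\in\hat Z)\le2\eta$ for all $k\in S$. Hence $v_l=P_{\{i\}}-P+O(\eta)$, and

$$\Gamma(l)=H\big(P+\varepsilon_l(P_{\{i\}}-P)\big)-H(P)+O(\eta)\varepsilon_l\ge(c'-O(\eta))\varepsilon_l.$$

The inequality follows from concavity, with $c'=2H(\frac12P+\frac12P_{\{i\}})-2H(P)>0$. For small $\eta$, comparison with Equation 4 proves (b), and also gives $\Gamma(i)>0$.

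If $D_j<D$, Lemma 1 shows that $D_k-D_{k-1}\le(D_j-D)/(j-1)<0$ for all $k\ge j$. If (c) failed, Equation 4 would then give $\Gamma(i)<0$ for small $\eta$. □

#### Step 2: Reduction to a counting problem

The process $\varepsilon_l(t)$ is a supermartingale. Let $\psi_l=\sqrt{\varepsilon_l(1-\varepsilon_l)}\ge\varepsilon_l$. A session multiplies $\psi_l$, in conditional mean, by the Bhattacharyya coefficient between the laws of its labels given $y_l=1$ and given $y_l=-1$. If the session informs $l$, these laws are at total variation distance at least $\mu\eta$. Put $\rho=\sqrt{1-\mu^2\eta^2}$, and let $I_l(t)\ge N_l(t)$ count the sessions up to $t$ that inform $l$. Then

$$\psi_l(t)\,\rho^{-I_l(t)}\ \text{ is a supermartingale.} \tag{5}$$

Call a session a *witness* if, just before it, $\varepsilon_l\le C_0e^{-z}$ for every task $l$ that it does not inform. Fix $l$, and stop just before the first witness that does not inform $l$. If there is no such witness, $I_l(T)$ is at least the number of witnesses. Optional stopping and Equation 5 give, for any $\gamma>0$,

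$$\mathbb P(\hat y_l\ne y_l)\le C_0e^{-z}+\rho^{\gamma T}+\mathbb P(\text{fewer than }\gamma T\text{ witnesses}). \tag{6}$$

It therefore suffices to find a constant $\gamma>0$ for which it is likely that there are at least $\gamma T$ witnesses.

#### Step 3: Coarse bounds

Let $\Delta=\Theta(R)$ be the least even integer with $\rho^{\Delta/2}\le e^{-3DR}$. For every constant $\gamma>0$, the following events are likely.

**(E1)** At most $\gamma T$ sessions are not calm.

The sum $\sum_{\mathbf y'}\sqrt{\pi_t(\mathbf y')}$ starts at $2^{M/2}$ and is always at least 1. A session multiplies the term of $\mathbf y'$, in conditional mean, by the Bhattacharyya coefficient between the law of its labels under $\mathbf y'$ and their predictive law. If the session is not calm, these laws are at distance at least $\mu\eta$ for every $\mathbf y'$. So (E1) fails with probability at most $2^{M/2}\rho^{\gamma T}$.

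**(E2)** At most $\gamma T$ labels go to a task $i$ that has $N_i\ge\Delta/2$ and $\varepsilon_i>e^{-z}$ just before the session.

Stop the process in Equation 5 just before label $n+1$ of task $i$. This shows that the expected number of such labels is at most $Me^z\sum_{n\ge\Delta/2}\rho^n\le Me^{-2DR}/(1-\rho)$. Now apply Markov's inequality.

We also need a bound for labels selected during the run. Suppose that a rule marks some labels of each session before seeing them. If it marks $j\le Q$ labels, and $\Sigma$ is the sum of their entries in $e_t$, Hoeffding's lemma gives $\mathbb E\{e^{-\mu\Sigma/Q}\}\le e^{-c_0j}$ with $c_0=\mu^2/(2Q)$. The resulting supermartingale shows that

$$\mathbb P(\text{exactly }n\text{ labels are marked, and at most half are correct})\le e^{-c_0n}. \tag{7}$$

**Lemma 3.** *For all $\delta,\kappa\in(0,1)$ there is $\theta\in(0,1)$ such that, if $M\ge e^{\kappa R}$, it is likely that $N_l(t)\ge\theta R$ for all tasks $l$ and all $t\ge\delta T$.*

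*Proof.* Put $n=\lfloor\delta R/(4Q)\rfloor$ and fix a positive $\kappa'<\min\{\kappa,c_0\delta/(4Q)\}$. Choose $\theta$ so small that $u=e^{-w\theta R}/(2C_0)$ exceeds both $e^{-z}$ and $e^{-\kappa'R/2}$. *Flag* task $k$ the first time that $N_k\ge n$ and $\varepsilon_k\ge u$.

Flipping the class of $l$ changes a posterior weight by a factor of at most $e^{wN_l}$, so $\varepsilon_l\ge e^{-wN_l}/2$. Suppose the conclusion fails. By Lemma 2(a), each of the first $\lceil\delta T\rceil$ sessions gives a label to a task with $\varepsilon_k\ge u$. At most $\delta T/4$ of these labels find the task with fewer than $n$ earlier labels. On (E2) with $\gamma=\delta/4$, at most $\delta T/4$ find it with $\Delta/2$ or more. So at least $\delta T/\Delta=\Omega(M)$ tasks are flagged. We bound the probability of this.

Let $X$ count the tasks that receive $n$ labels and have at most half of the first $n$ correct. Put $X_t=\mathbb E\{X\mid\mathcal H_t\}$ and $\bar X=Me^{-\kappa'R}$. Applying Equation 7 to each subset of tasks gives $\mathbb E\{2^X\}\le(1+e^{-c_0n})^M=e^{o(\bar X)}$. Since $\bar X\ge e^{(\kappa-\kappa')R}$, Doob's inequality makes it likely that $X_t\le\bar X$ for all $t$. We count only the flags raised before this bound first fails.

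When $k$ is flagged, the conditional probability that it contributes to $X$ is at least $\varepsilon_k\ge u$. This is because the majority of its first $n$ labels cannot beat the optimal prediction. Hence at most $\bar X/u$ tasks are flagged at once, and from any stopping time the expected number of later flags is at most $\bar X/u$. By repeated use of Markov's inequality, the number of flags reaches $3j\bar X/u$ with probability at most $2^{-j}$. As $\bar X/u\le Me^{-\kappa'R/2}$, we may take $j=\Omega(e^{\kappa'R/2})$. □

#### Step 4: Constants and further likely events

Fix a constant $C_1$, depending only on $f_p$ and $Q$, with

$$C_1R\ge Q(D+1)\Delta/d,\qquad C_1\ge20D/c_0+4,\qquad C_1\ge4QD/d.$$

Choose $\delta$ small in terms of $\zeta$, and then $\xi$ small in terms of $\delta$. Take an integer $\ell_0$ with $(1+\xi)^{\ell_0}\delta>2C_1$. Put $a_0=\delta(1+Q/\xi)^{-\ell_0}$ and $\kappa=c_0a_0/4$. We define constants $a$, $r=\lceil10D/(c_0a)\rceil$ and $\ell$ in two regimes.

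- **Few tasks**, $M<e^{\kappa R}$. Set $a=a_0$ and $\ell=\ell_0$.
- **Many tasks**, $M\ge e^{\kappa R}$. With $\theta$ from Lemma 3, set $a=\xi\theta/3$ and $\ell=\lceil(C_1/\theta+1)2^{r+1}\rceil$.

Let $m=\lceil aR\rceil$. In both regimes, $c_0mr\ge10DR$ and $2mr\le C_1R$. The constant $\gamma$ is chosen last, small in terms of all the others.

Cut the first $\Delta$ labels of each task into consecutive *blocks* of length $m$. A block is *misleading* if it is completed and at most half of its labels are correct. The next three events are likely.

**(E3)** At most $\gamma M$ tasks have a misleading block.

By Equation 7, this fails with probability at most $(2\Delta)^Me^{-c_0m\gamma M}$.

Call a pair $(A,t)$ *atypical* if $m\le N_k(t)\le\Delta$ for all $k\in A$ and $|\Lambda_t(A)-F_t(A)|>\xi\,\mathrm{vol}_t(A)$.

**(E4)** Some set of at most $\gamma M$ tasks meets $A$ for every atypical pair $(A,t)$.

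For $\mathbf n\in\{0,\dots,\Delta\}^M$, define

$$\Xi(\mathbf n)=\sum_{s\le T}\Big(\log\frac{P(e_s)}{P_{E_s}(e_s)}-D_{|E_s|}\Big),\qquad E_s=\{k\in S_s:N_k(s)\le n_k\}.$$

The terms are martingale differences bounded by $2w$, and there are $e^{o(T)}$ vectors $\mathbf n$. By Azuma's inequality, for any constant $\gamma'>0$ it is likely that $|\Xi(\mathbf n)|\le\gamma'T$ for all $\mathbf n$.

On this event, take a maximal family of atypical pairs with disjoint sets. Let $V$ be the total volume of the pairs with $\Lambda>F$. Keep each of these independently with probability $\vartheta$. Set $n_k=N_k(t)$ if $k$ belongs to a kept pair $(A,t)$, and $n_k=0$ otherwise. Then $\Xi(\mathbf n)$ is the sum of the kept deviations, up to a bounded error for each session counted by two or more kept pairs. Its mean over this random selection is therefore at least $\vartheta\xi V-O(\vartheta^2V)$.

Taking $\vartheta$ to be a small multiple of $\xi$ gives $V=O(\gamma'T/\xi^2)$. The same holds for the pairs with $\Lambda<F$. Each task in the family contributes volume at least $m$, so for small $\gamma'$ the family covers at most $\gamma M$ tasks. By maximality, these tasks meet every atypical set.

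For the last event, let $\mathcal G_t$ be the graph that joins two tasks if they share a session $s\le t$ which is among the first $\Delta$ sessions of both. These graphs increase with $t$ and have degrees at most $Q\Delta$. A block that starts in session $t+1$ is *near* task $k$ if its own task is within distance $\ell$ of $k$ in $\mathcal G_t$. Define an event $\mathcal B_i$ as follows.

- **Few tasks.** There are at least $r$ misleading blocks in total.
- **Many tasks.** Some task within distance $\ell$ of $i$ in $\mathcal G_T$ has at least $r$ misleading blocks near it.

**(E5)** At most $\gamma M$ tasks $i$ have $\mathbb P(\mathcal B_i\mid\mathcal H_t)>e^{-2DR}$ at some time $t$.

By the inequalities of Doob and Markov, it suffices to show that $\sum_i\mathbb P(\mathcal B_i)\le Me^{-4DR}$. With few tasks, Equation 7 gives $\mathbb P(\mathcal B_i)\le(M\Delta)^re^{-c_0mr}\le e^{-5DR}$.

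With many tasks, number the blocks near $k$ in order of appearance. Their number is bounded by a polynomial in $R$. Whether a block is near $k$, and its rank, are known before its first label is seen. Thus Equation 7 applies to each choice of $r$ ranks, and $k$ has $r$ misleading blocks near it with probability at most $\mathrm{poly}(R)e^{-10DR}$. Each $k$ is within distance $\ell$ of only $\mathrm{poly}(R)$ tasks, which gives the required bound.

#### Step 5: Most sessions are good

The rest of the proof is deterministic. Assume (E1)–(E5) and, with many tasks, the conclusion of Lemma 3. Suppose that there are fewer than $\gamma T$ witnesses. We derive a contradiction.

Consider a session that contains a task with $N_i\ge\Delta/2$. It is not calm, or it contains a label counted in (E2), or it is a witness by Lemma 2(b). So there are at most $3\gamma T$ such sessions. The tasks with $N_i(T)>\Delta$ receive at least half of their labels in these sessions, hence at most $6Q\gamma T$ in total.

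Call a task *flawed* if $N_i(T)>\Delta$ or if it is one of the exceptional tasks in (E3), (E4) or (E5). Put $n_0(k)=N_k(T)$ for flawed tasks. For the others, put $n_0(k)=m$ with few tasks and $n_0(k)=0$ with many tasks. Recursively, call a session *$j$-early* if it is among the first $n_j(l)$ sessions of some task $l$, and set

$$n_{j+1}(k)=n_j(k)+\xi^{-1}\,\#\{j\text{-early sessions containing }k\}.$$

Then $\sum_kn_{j+1}(k)\le(1+Q/\xi)\sum_kn_j(k)$. Flawed tasks contribute at most $6Q\gamma T+3\gamma M\Delta$ to $\sum_kn_0(k)$. The choices of $a_0$ and $\gamma$ therefore give $\sum_kn_\ell(k)\le2\delta RM$.

Say that $k$ is *$j$-ripe* at time $t$ if $N_k(t)>n_j(k)$. This implies $j'$-ripeness for all $j'\le j$. We use two facts.

- At times $t\ge\delta T$, a 0-ripe task is not flawed and has $m\le N_k(t)\le\Delta$.
- A $(j+1)$-ripe task $k$ has had at most $\xi N_k(t)$ sessions with tasks that are not $j$-ripe at time $t$. Indeed, all such sessions are $j$-early.

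Call session $t+1$ *good* if $t\ge\delta T$, it is calm, it is not a witness, and at time $t$ all its tasks are $\ell$-ripe and have at least $\delta R$ labels. The number of other sessions is at most

$$\delta T+1+2\gamma T+\sum_k\big(n_\ell(k)+\delta R+1\big)\le5Q\delta T. \tag{8}$$

A good session fails to inform some task $l$ with $\varepsilon_l>C_0e^{-z}$. By Lemma 2(b), it follows that

$$\varepsilon_i(t)>e^{-z}\ge e^{-DR}\quad\text{for all }i\in S_{t+1}. \tag{9}$$

#### Step 6: Isolating the errors around a task

Fix a good session $t+1$ and a task $i\in S=S_{t+1}$. Quantities without a time index refer to time $t$. Identify $\mathbf y^Z$ with the set $Z$, so that $\pi(Z)\propto e^{-\Lambda(Z)}$.

Call $Z$ *excluded* if the history $\mathcal H_t$ would imply $\mathcal B_i$ were the true classes $\mathbf y^Z$. Since $i$ is not flawed, the excluded sets have posterior mass at most $e^{-2DR}$.

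For disjoint sets $X$ and $Y$, let $\mathrm{cut}(X,Y)$ count the sessions so far that meet both. Comparing session by session gives

$$\begin{gathered}|\Lambda(X\cup Y)-\Lambda(X)-\Lambda(Y)|\le3w\,\mathrm{cut}(X,Y),\\ \frac dQ\,\mathrm{vol}(X)\le F(X)\le F(X\cup Y)+w\,\mathrm{cut}(X,Y).\end{gathered} \tag{10}$$

**Lemma 4.** *Suppose that $Z\ni i$ is not excluded and that $\mathrm{vol}(A)\le C_1R$. Then there is a set $W$ of 0-ripe tasks, connected in $\mathcal G_t$, with $i\in W\subseteq Z\cup A$ and*

$$\mathrm{cut}\big(W,(Z\cup A)\setminus W\big)\le3\xi\,\mathrm{vol}(W).$$

*Proof.* We grow layers $V_0=\{i\},V_1,\dots,V_\ell$, and write $W_j=V_0\cup\dots\cup V_j$. A task of $(Z\cup A)\setminus W_j$ enters $V_{j+1}$ if two conditions hold: it is $(\ell-j-1)$-ripe, and it shares with some $k\in V_j$ a session that is not among the last $\lfloor\xi N_k\rfloor$ sessions of $k$.

Let $j<\ell$, and consider a session that joins a task $k\in V_{j'}$, with $j'\le j$, to $(Z\cup A)\setminus W_j$. It is among the last $\lfloor\xi N_k\rfloor$ sessions of $k$, or it contains a task that is not $(\ell-j'-1)$-ripe, or it meets $V_{j+1}$. Since $k$ is $(\ell-j')$-ripe, the cut of $W_j$ is at most $2\xi\,\mathrm{vol}(W_j)+\mathrm{vol}(V_{j+1})$. We are done unless $\mathrm{vol}(V_{j+1})>\xi\,\mathrm{vol}(W_j)$ for all $j<\ell$. We show that $Z$ is excluded in that case.

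The tasks of $W_\ell$ have no misleading block under $\mathbf y$. So every completed block of a task in $W_\ell\cap Z$ is misleading under $\mathbf y^Z$.

With few tasks, $\mathrm{vol}(W_\ell)\ge(1+\xi)^\ell\delta R>2C_1R$. Hence $\mathrm{vol}(W_\ell\cap Z)>C_1R\ge2mr$. A task with $m\le N_k\le\Delta$ has at least $N_k/(2m)$ completed blocks. This gives $r$ misleading blocks under $\mathbf y^Z$.

With many tasks, $V_\ell\ne\emptyset$ gives a path from $i$ through all the layers. Every task has at least $\theta R$ labels, so $|A|\le C_1/\theta$. By the choice of $\ell$, the path has a segment of $2^{r+1}-1$ tasks in $Z$.

Take the link of this segment whose session is the latest. Its endpoint nearer to $i$ has at least $\lfloor\xi\theta R\rfloor\ge2m$ later labels, and these include a completed block. When that block starts, all links of the segment are present, so the block is near every task of the segment. Delete this endpoint and repeat on the longer remaining piece. After $r$ rounds some task is left. It is within distance $\ell$ of $i$, and it has $r$ distinct blocks near it that are misleading under $\mathbf y^Z$. □

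#### Step 7: The posterior in a good session

Define the penalised cut $G_t(A)=F_t(A)+\delta\,\mathrm{vol}_t(A)$. The next proof flips a connected set and counts the possible sets, in the manner of Peierls [1936].

**Lemma 5.** *For a task $i$ in a good session $t+1$:*

*(a) $\pi(i\in Z)\le e^{-(1-\delta)\varphi_i}+e^{-2DR}$.*

*(b) If $A$ minimises $G_{t+1}$ among the sets containing $i$, and $k\in A\cap S$, then*

$$\pi(k\notin Z\mid i\in Z)\le e^{-\delta^2R/4}+2e^{-DR}.$$

*Proof.* Let $W$ be given by Lemma 4. By Equation 10 and (E4), every $W'\subseteq W$ satisfies

$$\Lambda\big((Z\setminus W)\cup W'\big)-\Lambda(Z\setminus W)=F(W')+O(\xi)\,\mathrm{vol}(W). \tag{11}$$

A connected set of $s$ tasks containing $i$ is determined by a walk around a spanning tree. So there are at most $(Q\Delta)^{2s}$ such sets. If its tasks are 0-ripe, its volume is at least $sm$. Summing over all possible pairs $W'\subseteq W$,

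$$\sum_{W,W'}e^{-\xi\,\mathrm{vol}(W)}\le\sum_{s\ge1}\big(2Q^2\Delta^2e^{-\xi m}\big)^s\le1. \tag{12}$$

(a) Apply Lemma 4 with $A=\emptyset$ to each non-excluded $Z\ni i$. For small $\xi$, Equations 10 and 11 with $W'=W$ give

$$\pi(Z)\le\pi(Z\setminus W)\,e^{-(1-\delta)F(W)-\xi\,\mathrm{vol}(W)}.$$

We have $F(W)\ge\varphi_i$, and $Z$ is determined by $W$ and $Z\setminus W$. Sum using Equation 12 and add the mass of the excluded sets.

(b) Since $G_{t+1}(A)\le G_{t+1}(\{i\})\le(D+1)\Delta$, we have $\mathrm{vol}(A)\le C_1R$. Apply Lemma 4 with this $A$ to each non-excluded $Z$ with $i\in Z$ and $k\notin Z$. There are two cases.

Suppose first that $\mathrm{vol}(W)>2C_1R$. Then $\mathrm{vol}(W\cap Z)\ge\mathrm{vol}(W)/2$. For small $\xi$, Equations 10 and 11 with $W'=W\cap Z$ give

$$\pi(Z)\le\pi(Z\setminus W)\exp\Big(-\frac{d}{4Q}\mathrm{vol}(W)-\xi\,\mathrm{vol}(W)\Big).$$

By Equation 12 and the choice of $C_1$, these sets $Z$ have total mass at most $e^{-2DR}$.

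Suppose now that $\mathrm{vol}(W)\le2C_1R$. Put $A'=W\cap A\cap Z$, which contains $i$ but not $k$. The minimality of $A$ and $N_k\ge\delta R$ give $F(A)-F(A')\le w-\delta^2R$. Since $W=(W\cap Z)\cup(W\cap A)$,

$$\begin{aligned}\Lambda(Z\cup W)-\Lambda(Z)&=F(W)-F(W\cap Z)+O(\xi)R\\&\le F(W\cap A)-F(A')+O(\xi)R\\&\le F(A)-F(A')+O(\xi)R\ \le\ -\delta^2R/2.\end{aligned}$$

The first line is Equation 11 and the second is submodularity. The third uses Equation 10 with $\mathrm{cut}(W\cap A,A\setminus W)\le3\xi\,\mathrm{vol}(W)$.

Thus $\pi(Z)\le e^{-\delta^2R/2}\pi(Z\cup W)$, and $i\in Z\cup W$. The set $Z$ is determined by $Z\cup W$ and the pair $(W,W\cap Z)$. By Equation 12, there are at most $e^{2\xi C_1R}\le e^{\delta^2R/4}$ such pairs. Adding the two cases and the excluded sets,

$$\pi(i\in Z,\,k\notin Z)\le e^{-\delta^2R/4}\,\pi(i\in Z)+2e^{-2DR}.$$

Finally, $\pi(i\in Z)\ge\varepsilon_i>e^{-DR}$ by Equation 9. □

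#### Step 8: Counting the good sessions

Let $g_i(t)=\min_{A\ni i}G_t(A)$. This starts at 0, is non-decreasing, and is at most $(1+\delta Q/d)\varphi_i(t)$. We claim that every good session containing $i$ raises $g_i$ by at least $c$. With $A$ as in Lemma 5(b),

$$g_i(t+1)=G_{t+1}(A)\ge g_i(t)+D_{|A\cap S|}.$$

For `US`, the claim follows from $D_{|A\cap S|}\ge d$.

For `IG`, every $k\in S$ has $\varphi_k\ge dN_k\ge d\delta R$. Lemma 5(a) then shows that the predictions on $S$ are correct, so $Z\cap S=\hat Z\cap S$. Lemma 5(b) gives

$$\pi\big(|\hat Z\cap S|\ge|A\cap S|\ \big|\ i\in\hat Z\big)>1-\eta.$$

By Lemma 2(c), $D_{|A\cap S|}\ge D$. This proves the claim.

On the other hand, Equation 9 and Lemma 5(a) show that $(1-\delta)\varphi_i\le z+1$ just before any good session containing $i$. So each task belongs to at most

$$1+(1+O(\delta))(z+1)/c\le(1-\zeta/4)R$$

good sessions. There are therefore at most $(1-\zeta/4)T$ good sessions. This contradicts Equation 8 once $5Q\delta<\zeta/4$.

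Hence it is likely that there are at least $\gamma T$ witnesses, and Equation 6 gives both theorems. □

### Proof of Theorem 4

Let $\alpha=b^2+1/b$, $\beta=b^2$ and $q=\mathbb E\{(2p-1)^2\}$. Writing $e=(e',e'')$, we have $P(e)\propto\exp(h(e'+e'')+Je'e'')$, where

$$4h=\log\frac{\alpha(\alpha+1)}{\beta(\beta+1)},\qquad4J=\log\frac{(\alpha+1)(\beta+1)}{\alpha\beta}.$$

As $b\to\infty$, $h\sim\mu\sim b^{-3}/2$ and $J\sim q\sim b^{-2}/2$. Hence $D_1=2h\mu+2Jq\sim b^{-4}/2$ and $D_2=4h\mu\sim b^{-6}$. Put $\chi=D_1/((1-q)h)\sim1/b$. Take $b$ so large that $J\ge3h$, $D_1\ge2D_2$ and $\chi\le\min\{1/3,\zeta/2\}$.

**The UNI policy.** For any set $Z$, $\mathbb P(\Lambda_T(Z)\le0)\le\prod_t\mathrm{BC}(P,P_{Z\cap S_t})$. A non-empty proper subset $Z$ contains exactly one task of at least $R-M$ batches. Each of these contributes a factor of at most $\sqrt{1-q^2}$, because $e'e''$ has mean $q$ under $P$ and $-q$ after one flip. For the set of all tasks, every batch contributes at most $\sqrt{1-\mu^2}$. The error is thus at most

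$$2^Me^{-q^2(R-M)/2}+e^{-\mu^2MR/4}.$$

The claim follows, since $q^2/2\sim D_1/4$ and $\mu^2M/4\ge q^2/2$ for large $b$.

**The US policy.** Partition the tasks into $M/2$ pairs. Call a session *pure* if its batch is one of these pairs, and *mixed* otherwise. For a pair $A$, let

$$X_A=\Lambda_t(A),\qquad g_A=\max\Big\{0,\ \min_{A'\ne A}X_{A'}-X_A\Big\}.$$

Fix a small $\tau>0$ and then a large integer $n_0$. In this proof, hidden constants depend only on $b$ and $M$.

With positive probability, the first $t_0=n_0M/2$ sessions go through the pairs in rotation and all their labels are correct. Indeed, along this history the two tasks of a pair are equally uncertain, and their uncertainty decreases with each of their sessions. So the rotation is always one of the tied choices. Condition on this start.

From time $t_0$, consider the martingale parts of the finitely many processes $\Lambda_t(Z)$ and $g_A$. Their increments are bounded. For large $n_0$, with probability at least $1/2$, they all stay within $\tau t$ of zero for all $t\ge t_0$. We work on this event.

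Call time $t$ *locked* if $|\log\varepsilon_i+X_A|\le\tau$ for every pair $A$ and every $i\in A$. After a locked time, a session can meet $A$ only if

$$X_A\le X_{A'}+2\tau\quad\text{for all pairs }A', \tag{13}$$

because every other pair has an unselected task. We prove by induction that all times $t\ge t_0$ are locked. Assume that the times in $[t_0,t)$ are. Let $u_A$ and $v_A$ count the mixed and pure sessions in $(t_0,t]$ that meet $A$.

First, all the $X_A$ are equal at time $t_0$, and none falls by more than $2\tau t$ over any interval up to $t$. Applying Equation 13 at the last session that met $A$ gives $X_A-X_{A'}=O(\tau t)$ for all pairs. In particular, $g_A=O(\tau t)$.

Second, we bound the drift of $g_A$. In a pure session on $A$ it is at least $-D_2$, by Jensen's inequality. Before any other session $g_A\le2\tau$, so the drift is at least $-2\tau$. In a mixed session on $A$ and $A'$, with probability $(1-q)/4$ the label in $A$ is wrong and the other is correct. Then $X_A$ falls by $2J+2h$ and $X_{A'}$ by $2J-2h$, which leaves $g_A\ge4h-2\tau$. So the drift in such a session is at least $(1-q)h-4\tau$. Summing the drifts,

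$$(1-q)h\,u_A\le D_2v_A+O(\tau t),\quad\text{that is,}\quad D_1u_A\le\chi D_2v_A+O(\tau t).$$

Put $Y_A=4hn_0+D_2v_A$. Since $X_A=Y_A+D_1u_A+O(\tau t)$, the largest value $X^*$ of the $X_A$ satisfies

$$2D_2t/M-O(\tau t)\le X^*\le(1+\chi)Y_A+O(\tau t)\quad\text{for every pair }A. \tag{14}$$

The lower bound holds because each session adds at least $D_2$ to $\sum_A(Y_A+D_1u_A)$.

Third, let $Z$ be a non-empty set other than one of the pairs. If it splits a pair $A$, then

$$\Lambda_t(Z)\ge(2h+2J)n_0+D_1v_A-\tau t\ge2Y_A-\tau t.$$

Otherwise it contains two pairs $A$ and $A'$, and $\Lambda_t(Z)\ge Y_A+Y_{A'}-\tau t$. In both cases Equation 14 gives, for small $\tau$,

$$\Lambda_t(Z)\ge\tfrac32X^*-O(\tau t)\ge X^*+D_2t/(2M).$$

Every $X_A$ is also at least $D_2t/M$. Thus $\varepsilon_i=(1+o(1))e^{-X_A}$ for $i\in A$ as $n_0\to\infty$, uniformly in $t$. So time $t$ is locked, which completes the induction.

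At time $T$ some pair has $v_A\le2T/M=R$. By Equation 14, every task then satisfies

$$\varepsilon_i(T)\ge\exp\big(-(1+\chi)(D_2R+4hn_0)-O(\tau R)\big).$$

This holds on an event whose probability does not depend on $R$. Taking $\tau$ small and then $R$ large proves the claim. □

### Proof of Theorem 5

A session on $\{i,k\}$ reveals $y_iy_k$. Consider the graph whose edges are the sessions. Each connected component $C$ has two opposite candidate labellings, and the components are independent under the posterior. Let $X_C$ be the number of correct workers in $C$ minus the number of wrong ones. The *score* $|X_C|$ is observable, and each task in $C$ has

$$\varepsilon_i=\Big(1+\Big(\frac{1+\mu}{1-\mu}\Big)^{|X_C|}\Big)^{-1}. \tag{15}$$

**The UNI and IG policies.** A batch inside $C$ gains strictly less than the entropy of the labelling of $C$. A batch that joins $C$ to another component reveals a parity with at least that entropy. Hence `IG` connects the graph in $M-1$ sessions, and so does `UNI`. A single bit remains, which is decided by the majority of $T\ge M$ workers. Both errors tend to 0.

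**The US policy.** The first $M/2$ sessions pair up the tasks, giving components of score 1. From then on, let $K$ be the running maximum of the smallest score.

At most one component has score below $K$, and no score exceeds $3K$. To see this by induction, note that a component below $K$ receives the whole next batch, and its score changes by 1. If there is none, the batch lies inside a component of score $K$ or merges two such components. Only the resulting component changes, and its score is at most $2K+1$.

Fix a large constant $K_0$. Stop when $K\ge K_0$, or at time $T$ if that comes first. With $\lambda=\log_23<2$, define

$$\Phi=\sum_C\max\{|X_C|,K\}^\lambda,\qquad V=\sum_CX_C^2.$$

Both equal $M/2$ after the pairing. Neither a session inside a component nor an increase of $K$ can decrease $\Phi$.

In a merge, the signs of the two values $X_C$ and the sign contributed by the new worker are conditionally independent. Each is positive with probability at least $1/2$. So the two components have equal signs with probability at least $1/2$, and the new score then has mean at least $2K$. By convexity, the new term of $\Phi$ has mean at least

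$$\tfrac12(2K)^\lambda+\tfrac12K^\lambda=2K^\lambda,$$

which is the sum of the two terms it replaces. Apart from the increases of $K$, the increments of $\Phi$ are bounded by $(3K_0)^\lambda$. Azuma's inequality shows that $\Phi\ge M/4$ at the stopping time with probability $1-o(1)$.

As $\mu\to0$, the conditional mean increment of $V$ tends to 1, uniformly before the stopping time. For small $\mu$ we thus have $\mathbb E\{V\}\le2T=RM$ at that time.

When $K$ reaches $K_0$, all scores are at least $K_0$, so $\Phi\le K_0^{\lambda-2}V$. By Markov's inequality, this happens by time $T$ with probability at most $4RK_0^{\lambda-2}+o(1)$. Choose $K_0$ to make the first term at most $\zeta/2$. If it does not happen, all final scores are below $3K_0$. For small $\mu$, Equation 15 then gives $\varepsilon_i(T)\ge(1-\zeta)/2$ for every task. The error is therefore at least $1/2-\zeta$ for large $M$. □

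## References

[Bretagnolle and Huber, 1979] Jean Bretagnolle and Catherine Huber. Estimation des densités: risque minimax. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 47:119–137, 1979.

[Chen *et al.*, 2015] Yuxin Chen, S. Hamed Hassani, Amin Karbasi, and Andreas Krause. Sequential Information Maximization: When is Greedy Near-optimal? In *Proceedings of COLT*, 2015.

[Chen *et al.*, 2017] Yuxin Chen, S. Hamed Hassani, and Andreas Krause. Near-optimal Bayesian Active Learning with Correlated and Noisy Tests. In *Proceedings of AISTATS*, 2017.

[Chernoff, 1959] Herman Chernoff. Sequential Design of Experiments. *The Annals of Mathematical Statistics*, 30(3):755–770, 1959.

[Dawid and Skene, 1979] Alexander P. Dawid and Allan M. Skene. Maximum Likelihood Estimation of Observer Error-Rates Using the EM Algorithm. *Applied Statistics*, 28(1):20–28, 1979.

[Gao *et al.*, 2016] Chao Gao, Yu Lu, and Dengyong Zhou. Exact Exponent in Optimal Rates for Crowdsourcing. In *Proceedings of ICML*, pages 603–611, 2016.

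[Karger *et al.*, 2014] David R. Karger, Sewoong Oh, and Devavrat Shah. Budget-Optimal Task Allocation for Reliable Crowdsourcing Systems. *Operations Research*, 62(1):1–24, 2014.

[Khetan and Oh, 2016] Ashish Khetan and Sewoong Oh. Achieving Budget-Optimality with Adaptive Schemes in Crowdsourcing. In *Proceedings of NIPS*, pages 4844–4852, 2016.

[Kirsch *et al.*, 2019] Andreas Kirsch, Joost van Amersfoort, and Yarin Gal. BatchBALD: Efficient and Diverse Batch Acquisition for Deep Bayesian Active Learning. In *Proceedings of NeurIPS*, 2019.

[Lewis and Gale, 1994] David D. Lewis and William A. Gale. A Sequential Algorithm for Training Text Classifiers. In *Proceedings of SIGIR*, pages 3–12, 1994.

[MacKay, 1992] David J. C. MacKay. Information-Based Objective Functions for Active Data Selection. *Neural Computation*, 4(4):590–604, 1992.

[Manino *et al.*, 2018] Edoardo Manino, Long Tran-Thanh, and Nicholas R. Jennings. On the Efficiency of Data Collection for Crowdsourced Classification. In *Proceedings of IJCAI*, pages 1568–1575, 2018.

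[Manino *et al.*, 2019] Edoardo Manino, Long Tran-Thanh, and Nicholas R. Jennings. Streaming Bayesian Inference for Crowdsourced Classification. In *Proceedings of NeurIPS*, 2019.

[Naghshvar and Javidi, 2013] Mohammad Naghshvar and Tara Javidi. Active Sequential Hypothesis Testing. *The Annals of Statistics*, 41(6):2703–2738, 2013.

[Ok *et al.*, 2016] Jungseul Ok, Sewoong Oh, Jinwoo Shin, and Yung Yi. Optimal Inference in Crowdsourced Classification via Belief Propagation. arXiv:1602.03619, 2016.

[Peierls, 1936] Rudolf Peierls. On Ising's Model of Ferromagnetism. *Proceedings of the Cambridge Philosophical Society*, 32:477–481, 1936.

[Simpson and Roberts, 2014] Edwin Simpson and Stephen Roberts. Bayesian Methods for Intelligent Task Assignment in Crowdsourcing Systems. In *Scalable Decision Making: Uncertainty, Imperfection, Deliberation*, pages 1–32. Springer, 2014.

[Welinder and Perona, 2010] Peter Welinder and Pietro Perona. Online Crowdsourcing: Rating Annotators and Obtaining Cost-Effective Labels. In *CVPR Workshops*, pages 25–32, 2010.
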